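# Latch: The Optimal Upload Cost of One-Round Secure Aggregation with a Dealer and Ideal Symmetric Encryption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated learning client can quantize its update to one bit per coordinate, but encryption for aggregation expands it again. We determine how much expansion is unavoidable in an idealized model of symmetric encryption. Each of $n$ clients sends one message about its $d$-bit update. A trusted dealer supplies arbitrary correlated keys and up to $Q$ ideally encrypted records, and this setup is not counted. The server must recover a fraction $\rho$ of the variance of the sum of uniformly random updates. Colluding with half of the clients and trying $2^\lambda$ decryption keys, it may learn at most $\Lambda$ bits per coordinate. For even $n\ge4$, $d\ge\lambda\ge\log Q$, $Q\ge(3nd)^{10}$ and $2\log n\le\Lambda\le n$, we prove that the optimal upload is

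$$\frac{\rho}{2}\log\min\Big\{\frac n\Lambda,\ \frac{\lambda}{\log Q}\Big\}\pm O(1)$$

bits per coordinate. The upper bound uses a new protocol, Latch, which computes the exact sum with at most $\frac12\log\lambda+O(1)$ bits per coordinate throughout this range of $n$. The lower bound allows arbitrary nonlinear encoders. A known construction from key-homomorphic encryption needs only $1+o(1)$ bits with the same interaction pattern, so homomorphic encryption has a provable upload advantage over every protocol in this model.

**CCS CONCEPTS:** Security and privacy → Privacy-preserving protocols.

**KEYWORDS:** Federated Learning, Secure Aggregation, Ciphertext Expansion, Lower Bounds

## 1 INTRODUCTION

Federated learning needs updates that are both short and private. Quantizers such as signSGD [2] shorten an update to one bit per coordinate. Secure aggregation [3] and homomorphic encryption hide it while allowing its use in a sum. The two techniques combine poorly, because the bit is normally placed in a ring large enough to hold the whole sum. For $n$ clients this takes about $\log n$ bits, or $\frac12\log n$ bits if only typical sums must be decoded.

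Zuo, Su, Li and Zhang [1] point out this difficulty: one wants an embedding under which the plaintext and the ciphertext both have few bits, with security and aggregation intact. Their system, Pack, works around it. It shrinks the ciphertext modulus, repairs the result with a correction prepared independently of the training data, and filters out what remains unreliable.

This design raises two questions. How small can ciphertexts become if arbitrarily elaborate corrections may be prepared in advance? And does homomorphic encryption save any communication that masks and ordinary symmetric encryption could not?

We answer both questions for one-round aggregation with a dealer, treating symmetric encryption as an ideal primitive. Our contributions are as follows.

First, we show that the ciphertext need not have room for the sum. In Latch, a client holds many small candidate masks. It filters them to find one that hides its update, and sends the masked update with the key to one encrypted correction. The cost is $\frac12\log(\lambda/\log Q)+O(1)$ bits per coordinate. The usual symmetric-key encoding by garbled labels costs order $\lambda/\log Q$ bits, which is exponentially more.

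Second, we prove a matching lower bound. It assumes no algebraic structure, permits joint coding of all coordinates, and tolerates substantial leakage. It holds even when the server only needs an estimate with constant correlation to the sum. Constant expansion is therefore impossible in this model when $n/\Lambda$ and $\lambda/\log Q$ both grow, whereas key-homomorphic encryption achieves it [4].

These results are asymptotic and concern the online upload. Latch has a large polynomial setup, and we do not propose it as a practical system.

## 2 PRELIMINARIES

Logarithms and information are in bits unless stated otherwise. Client $i$ holds $x_i\in\{\pm1\}^d$. The number of clients $n\ge4$ is even, and $\lambda$ and $Q$ are positive integers. A protocol has three steps.

**Setup.** Independently of the updates, a dealer samples a server key $K_0$, client keys $K_1,\dots,K_n$, and a table of at most $Q$ *boxes*. A box consists of a label and a content, and labels are distinct strings. The joint distribution is any finitely supported one. Keys may be arbitrarily long and include all coins.

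The table is accessible only through an oracle Open. On the label of a box it returns the content, and on any other string it returns $\bot$. A box thus models an authenticated ciphertext whose decryption key is the label.

**Upload.** Client $i$ sends a string $M_i$ of $bd$ bits, computed from $x_i$ and $K_i$. We call $b$ the *rate*.

**Decoding.** The server computes $g\in\mathbb R^d$ from $K_0$ and the messages, using at most $Q$ calls to Open.

There is no bound on local computation. The trust model differs from Pack's, where clients decrypt the aggregate and do not collude with the server. Here the recipient of the messages obtains the aggregate unaided and may collude with clients, as in private stream aggregation [5].

## 3 LATCH: DESIGN AND ALGORITHMS

Assume $d\ge\lambda\ge\log Q$ and $Q\ge(3nd)^{10}$. Set

$$u=\lfloor Q^{1/5}\rfloor\ge9n^2d^2,\qquad c=\lambda+3\lceil\log Q\rceil,\qquad L=\big\lceil\sqrt{18c/\ln u}\,\big\rceil .$$

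Each update is divided into $\lceil d/c\rceil$ blocks of at most $c$ coordinates.

### 3.1 Compact Masking

Define a distribution on the integers by

$$t(y)=\frac{\max\{L-|y|,0\}^2}{N_L},\qquad N_L=\frac{2L^3+L}{3}.$$

We want each uploaded coordinate to follow $t$, whatever the update is. Candidate masks are drawn from $p(z)=\frac12(t(z+1)+t(z-1))$, which is supported in $[-L,L]$. For $x=\pm1$,

$$t(z+x)=p(z)\big(1+xs(z)\big),\qquad s(z)=\frac{t(z+1)-t(z-1)}{2p(z)}.$$

We have $\mathbb E_p s=0$. Using $(\sqrt\alpha+\sqrt\beta)^2\le2(\alpha+\beta)$,

$$\chi:=\mathbb E_p s^2\le\sum_z\Big(\sqrt{t(z+1)}-\sqrt{t(z-1)}\Big)^2\le\frac{4(2L+1)}{N_L}\le\frac{18}{L^2}.\tag{1}$$

We also write $p$ and $t$ for their products over a block.

### 3.2 Mask Filtering

A single small mask leaks information about the update. The dealer therefore supplies $u^4$ independent candidates from $p$ for each block, and the client chooses among them by rejection sampling [6]. For a block $x$, let

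$$w_x(z)=\prod_j\big(1+x_js(z_j)\big).$$

The client examines the candidates in order, accepts each with probability $\min\{1,w_x(z)/u^2\}$, and uses the first one accepted. If none is accepted, it uses the first candidate.

**Lemma 1.** For every block $x$, if $z$ is the chosen mask, the law of $x+z$ is within total variation distance $2/u$ of $t$.

*Proof.* If $z$ had law $pw_x$, then $x+z$ would have law $t$. By Eq. (1), $\mathbb E_pw_x^2\le(1+\chi)^c\le u$. Hence

$$\beta:=\mathbb E_p\max\{w_x-u^2,0\}\le\mathbb E_pw_x^2/u^2\le1/u.$$

An accepted candidate has law $p\min\{w_x,u^2\}/(1-\beta)$, which is within distance $\beta$ of $pw_x$. Each candidate is accepted with probability $(1-\beta)/u^2\ge1/(2u^2)$. All are rejected with probability at most $e^{-u^2/2}\le1/u$. ∎

### 3.3 Sealed Correction

The chosen masks do not cancel, and the dealer cannot know which will be chosen. It prepares a correction for every candidate.

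The dealer samples pads $r_1,\dots,r_n\in\mathbb Z_{2n+1}^d$, uniformly subject to having sum zero. For each candidate $z$ of client $i$, it creates a box containing $r-z \bmod (2n+1)$, where $r$ is the corresponding block of $r_i$. The labels are uniformly random distinct $c$-bit strings. Each client receives its own candidates and their labels. The number of boxes is at most $ndu^4\le Q$.

## 4 THEORETICAL ANALYSIS

Algorithm 1 collects the online steps.

> **Algorithm 1: Latch**
>
> **Client $i$, for each block $x$ of $x_i$:**
> 1. Choose a mask $z$ by the filter of Section 3.2.
> 2. Send $x+z$ and the label of $z$.
>
> **Server:**
>
> 3. Open each received label and add its content to the masked block. This gives $x_i+r_i \bmod (2n+1)$ for every $i$.
> 4. Add these vectors and output the representative in $[-n,n]^d$.

### 4.1 Optimal Upload Cost

Let $X_1,\dots,X_n$ be independent and uniform on $\{\pm1\}^d$, and let $S=\sum_iX_i$. We place two requirements on a protocol.

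**Assumption 1 (Accuracy).** For a given $\rho\in(0,1]$, $\ \mathbb E\|g-S\|^2\le(1-\rho)nd$.

**Assumption 2 (Bounded leakage).** Let $T$ be any set of $n/2$ clients. Consider any adversary that receives $K_0$, the keys of $T$ and the other clients' messages, and makes at most $2^\lambda$ calls to Open in expectation. Its view satisfies

$$I\big((X_i)_{i\notin T};\text{view}\big)\le\Lambda d.$$

The honest clients' sum alone carries up to $\log n$ bits per coordinate, while their updates contain $n/2$. Assumption 2 with $\Lambda=n^{0.99}$ is therefore a very weak privacy requirement.

**Theorem 1 (Optimal rate).** Suppose $d\ge\lambda\ge\log Q$, $Q\ge(3nd)^{10}$ and $2\log n\le\Lambda\le n$. In the model of Section 2, the least rate compatible with Assumptions 1–2 is

$$\frac\rho2\log\min\Big\{\frac n\Lambda,\frac\lambda{\log Q}\Big\}\pm O(1),$$

where the implied constant is absolute.

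The lower bound holds in a wider range.

**Theorem 2 (Lower bound).** Suppose $d\ge\lambda$ and $\Lambda\ge1$. In the model of Section 2, every protocol satisfying Assumptions 1–2 has

$$b\ge\frac\rho2\log\min\Big\{\frac n\Lambda,\frac{\lambda}{\log(2nQ)}\Big\}-O(1).$$

Appendix A proves Theorem 2. It gives the lower bound in Theorem 1, where $\log(2nQ)\le2\log Q$. The next two subsections prove the upper bound.

### 4.2 Security

**Theorem 3 (Correctness and security).** With the parameters of Section 3, Latch always outputs the exact sum. Fix any updates, any coalition $T$, and any adversary making at most $N$ calls to Open. Its view is within total variation distance

$$2nd/u+2NQ/2^c$$

of a distribution that depends on the honest updates only through their sum. Latch also satisfies Assumption 2 with $\Lambda=\log n+2$.

*Proof.* Correctness holds because the pads sum to zero and every coordinate of the sum lies in $[-n,n]$.

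Modify Open so that it returns $\bot$ on the labels that honest clients did not send. Given the view in this experiment, each unsent label is uniform over at least $2^c-Q\ge2^{c-1}$ strings. The adversary calls one with probability at most $2NQ/2^c$, and otherwise the two experiments agree.

Give the adversary the coalition's pads as well. Its modified view can be generated from the coalition's keys and pads, the sent labels, the masked blocks, and the vectors $x_i+r_i$ for $i\notin T$. The labels are independent of the updates, masks and pads. The masked blocks are independent of each other and of the pads. By Lemma 1, replacing them with samples from $t$ changes the law by at most $2nd/u$. Finally, given the coalition's pads, the vectors $x_i+r_i$ are uniform subject to their sum. This proves the distance bound.

For Assumption 2, stop the adversary after $N=4n2^\lambda$ calls. By Markov's inequality this matters with probability at most $1/(4n)$. Each term of the distance bound is also at most $1/(4n)$. We can thus couple the real view with a view generated from the honest sum, so that they differ with probability at most $1/n$.

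The generated view carries at most $d\log(n/2+1)$ bits about the updates. The indicator of disagreement adds at most one bit, and disagreement adds at most $nd/2$ bits when it occurs. The total is at most $d\log n+1+d/2\le d(\log n+2)$. ∎

### 4.3 Communication and Time Complexity

A masked coordinate takes at most $2L+3$ values. The labels sent by one client occupy $c\lceil d/c\rceil\le d+c\le5d$ bits. Since $L=O(\sqrt{\lambda/\log Q})$, Latch has rate

$$\tfrac12\log(\lambda/\log Q)+O(1).$$

When $n/\Lambda$ is the smaller term in Theorem 1, no boxes are needed. Take $L=\lceil\sqrt{26n/\Lambda}\rceil$, give each client an independent mask $z_i\sim t$, and give the server $\sum_iz_i$. Client $i$ sends $x_i+z_i$, and the server recovers the exact sum.

By Jensen's inequality and Eq. (1), each masked coordinate reveals at most $\log(1+\chi)\le26/L^2$ bits. The server's key additionally reveals only the honest sum. The leakage per coordinate is at most $13n/L^2+\log n\le\Lambda$, and the rate is $\frac12\log(n/\Lambda)+O(1)$.

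For $\rho<1$, run the cheaper protocol on the first $\lceil\rho d\rceil$ coordinates and output zero on the rest. Assumption 1 holds, the leakage bounds remain valid, and rounding and labels cost $O(d)$ bits. This completes the proof of Theorem 1. ∎

The setup size and running time of Latch are polynomial in $Q$, and the setup must be renewed for each aggregation. We have not optimized the polynomial.

### 4.4 Generality

Theorem 2 covers every form of masking once pseudorandom masks are replaced with random ones. It also covers garbled computation at the server when its encrypted rows are modeled as boxes.

Assumption 1 includes the usual approximate aggregates. An unbiased estimate of $S$ with mean squared error $\gamma nd$ satisfies it with $\rho=1/(1+\gamma)$ after scaling. Coordinatewise majority vote satisfies it with $\rho=1/2$ after scaling, because each coordinate of $S$ has $\mathbb E|S_j|\ge\sqrt{n/2}$ by Khintchine's inequality.

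The theorem has three limits. It concerns one round; with interacting servers, share conversion permits one-bit uploads [7]. It requires privacy against half of the clients. It also uses the fact that only the dealer creates boxes and that a wrong label is recognizable. We do not claim a black-box separation from one-way functions or from an unrestricted random oracle.

## 5 COMPARISON WITH HOMOMORPHIC ENCRYPTION

Our comparison is analytical. Applebaum, Ishai, Kushilevitz and Waters [4] use key-homomorphic encryption to prove the following under either the decisional Diffie–Hellman or the learning with errors assumption. Let $d$ be a sufficiently large polynomial in the security parameter. From $d$ pairs of strings, one can prepare a public string and a secret key. Given the key and a $d$-bit input, a message of $(1+o(1))d$ bits then reveals the selected string of each pair. The public string and the message can be simulated from the selected strings alone, against polynomial-time adversaries.

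Apply this independently to each client, with the pairs $(r_{ij}-1,r_{ij}+1)\bmod(2n+1)$. The server obtains the vectors $x_i+r_i$ and hence the exact sum. As in Section 2, there is a dealer and one message per client.

**Table 1: Online bits per coordinate for the exact sum. The first four rows use the parameter range of Theorem 1.**

| Method | Rate |
|---|---|
| Pads modulo $2n+1$ | $\log n+O(1)$ |
| One label per $\Theta(\log Q)$ input bits | $O(\lambda/\log Q)$ |
| Latch | $\frac12\log(\lambda/\log Q)+O(1)$ |
| Any protocol of Section 2 under Assumption 2 | $\ge\frac12\log\min\{n/\Lambda,\lambda/\log Q\}-O(1)$ |
| Key-homomorphic encryption [4], computational security | $1+o(1)$ |

For example, let $n$, $d$ and $Q$ be positive powers of $\lambda$ in this range, and let $\Lambda=n^{0.99}$. Ideal symmetric encryption then needs $\Theta(\log\lambda)$ bits per coordinate despite this large leakage allowance. Key-homomorphic encryption needs $1+o(1)$.

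## 6 RELATED WORK

Chen et al. [8] determine, up to logarithmic factors, the communication needed for differentially private mean estimation when messages are added in a finite group. Zhao and Sun [9] give exact rates for secure summation over a prescribed finite field. Azimi-Abarghouyi [10] derives the $\frac12\log n+O(1)$ bits that protect a concentrated modular sum against wraparound. These works fix the arithmetic used for aggregation, whereas we optimize over all encodings.

Without boxes, our setting is a form of private simultaneous messages [11] with collusion [12]. Ball, Crawford-Kahrl, Podolskii and Prior [13] recently proved an $\Omega(n\log n)$ bound on total communication for majority. Holmgren and Wu [14] proved superlinear bounds for perfect encodings of non-periodic symmetric functions. Their bounds need no collusion, and concern a single Boolean function with information-theoretic security. Ours allows ideal encryption, approximation, leakage and amortization. The closest computational work is [4]. To our knowledge, neither side of the $\frac12\log(\lambda/\log Q)$ bound was previously known.

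Several tools come from earlier work. Hiding a shift by rejection sampling is used in Lyubashevsky's lattice signatures [6]. Opening all likely labels follows the heavy-query method of Impagliazzo and Rudich [15] and Barak and Mahmoody [16]. Summing information over time scales appears in the streaming bound of Braverman, Garg and Woodruff [17]. The displacement estimate in Appendix A.1 is Ball's Markov type inequality for Hilbert space [18].

## 7 CONCLUDING REMARKS

For one-round aggregation of one-bit updates with a dealer and ideal symmetric encryption, we have determined the upload cost up to an additive constant in the range of Theorem 1. Corrections prepared in advance can replace the dependence on the number of clients with a dependence on the security parameter. They cannot remove both, while key-homomorphic encryption can. It remains open whether the lower bound extends to unrestricted random oracles or to a server that colludes with nobody, and whether Latch's rate is achievable with a practical setup.

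## APPENDIX

## A Lower Bound Proof

**Notations.** Write $h_\tau=\sum_{k=1}^\tau1/k$. All random variables have finite support.

We first show that a message must have large entropy if it hides an update while moving an estimate in the direction of that update. We then build such an estimate for one client and account for the boxes that its message opens.

### A.1 A Random-Walk Inequality

**Lemma 2.** Let $X,B,Z$ be jointly distributed, with $X$ uniform on $\{\pm1\}^d$. Let $W$ be a function of $B$ and also a function of $Z$. For $\mathbb R^d$-valued functions $F(B)$ and $C(Z)$, put

$$a=\mathbb E\langle X,F-C\rangle,\qquad v=\mathbb E\|F-C\|^2,\qquad \iota=I(X;B)+I(X;Z).$$

Then for every integer $\tau\ge1$,

$$H(B\mid W)\ge(\log e)\big[(a-v/2)h_\tau-3v\big]-4\tau\iota .$$

*Proof.* We work in nats, so the factor $\log e$ disappears. We use the following consequence of the Donsker–Varadhan inequality and $\cosh y\le e^{y^2/2}$. For any law $\nu$ on a cube $\{\pm1\}^m$ and any vector $y$,

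$$D(\nu\,\|\,\text{uniform})\ge\mathbb E_{x\sim\nu}\langle x,y\rangle-\tfrac12\|y\|^2.\tag{2}$$

*The walk.* Draw $B_0$ from the law of $B$. Given $B_0$, draw $(X^-,Z_1)$ from the conditional law of $(X,Z)$ given $B$. Given $Z_1$, independently draw $(X^+,B_1)$ from the conditional law of $(X,B)$ given $Z$. Repeat from $B_1$.

This defines a stationary Markov chain $B_0,B_1,\dots$ along which $W$ is constant. Telescoping conditional entropies and using stationarity gives

$$H(B\mid W)\ge H(B_\tau\mid B_0)=\sum_{k=1}^\tau I(B_1;B_k\mid B_0).\tag{3}$$

*Displacement.* The transition operator $Pf=\mathbb E[\mathbb E[f\mid Z]\mid B]$ is self-adjoint on $L^2(B)$, with spectrum in $[0,1]$. Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of vector-valued functions in this space. We have

$$(F,(1-P)F)=\mathbb E\|F-\mathbb E[F\mid Z]\|^2\le v.$$

Let $\Delta_k=F(B_k)-F(B_0)$. Since $(1-y^k)^2\le1-y^k\le k(1-y)$ on $[0,1]$,

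$$\mathbb E\|\Delta_k\|^2=2(F,(1-P^k)F)\le2kv,\qquad\|(1-P^{k-1})F\|_2^2\le kv.\tag{4}$$

*Correlation.* Let $\sigma=\mathbb E[X\mid B]$ and $\sigma'=\mathbb E[\mathbb E[X\mid Z]\mid B]$. Taking $y$ to be the conditional mean in Eq. (2) gives

$$\|\sigma\|_2^2\le2I(X;B),\qquad\|\sigma'\|_2^2\le\mathbb E\|\mathbb E[X\mid Z]\|^2\le2I(X;Z).$$

Hence $\|\sigma-\sigma'\|_2\le2\sqrt\iota$. Moreover,

$$(\sigma-\sigma',F)=\mathbb E\big\langle X-\mathbb E[X\mid Z],\,F-C\big\rangle\ge a-\sqrt{2\iota v}.$$

The pairs $(X^-,B_0)$ and $(X^+,B_1)$ are independent given $Z_1$, and later states depend only on $B_1$. Therefore

$$\begin{aligned}
\mathbb E\langle X^+,F(B_k)\rangle&=(\sigma,P^{k-1}F),&\mathbb E\langle X^+,F(B_0)\rangle&=(\sigma',F),\\
\mathbb E\langle X^-,F(B_k)\rangle&=(\sigma',P^{k-1}F),&\mathbb E\langle X^-,F(B_0)\rangle&=(\sigma,F).
\end{aligned}$$

Combining these identities with Eq. (4),

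$$\begin{aligned}
\mathbb E\langle X^+-X^-,\Delta_k\rangle&=2(\sigma-\sigma',F)-(\sigma-\sigma',(1-P^{k-1})F)\\
&\ge2a-2\sqrt{2\iota v}-2\sqrt{\iota kv}\ \ge\ 2a-5\sqrt{\iota kv}.
\end{aligned}\tag{5}$$

*Information.* Given $B_0$, the pair $(X^-,X^+)$ has expected divergence from uniform equal to

$$I(X^-;B_0)+I(X^+;B_0,X^-)\le\iota.$$

Given $(B_0,B_k)$, apply Eq. (2) to this pair with $y=(-\Delta_k,\Delta_k)/(2k)$. The difference of the two expected divergences is $I(X^-,X^+;B_k\mid B_0)$. By data processing and Eqs. (4)–(5),

$$\begin{aligned}
I(B_1;B_k\mid B_0)&\ge\frac{\mathbb E\langle X^+-X^-,\Delta_k\rangle}{2k}-\frac{\mathbb E\|\Delta_k\|^2}{4k^2}-\iota\\
&\ge\frac{a-v/2}{k}-\frac52\sqrt{\frac{\iota v}{k}}-\iota .
\end{aligned}$$

Insert this in Eq. (3). The lemma follows from $\sum_{k\le\tau}k^{-1/2}\le2\sqrt\tau$ and $5\sqrt{\tau\iota v}\le3\tau\iota+3v$. ∎

### A.2 Isolating One Client

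We now prove Theorem 2. Put $\ell=\log(2nQ)$ and $\mu=\min\{n/\Lambda,\lambda/\ell\}$. We may assume $\mu\ge16$, since otherwise the claim is trivial. Clip $g$ to $[-n,n]^d$, which does not increase its error. Assumption 1 gives

$$2\mathbb E\langle S,g\rangle-\mathbb E\|g\|^2\ge\rho nd,\qquad\mathbb E\|g\|^2\le4nd.\tag{6}$$

Fix a coalition $T$ of size $n/2$ and a client $i\notin T$. Below, "avg" denotes the uniform average over such pairs. Let $Y$ consist of the dealer's entire output and the updates $X_j$ for $j\notin T\cup\{i\}$. Then $Y$ is independent of $X_i$. Define

$$G=\mathbb E[g\mid Y,X_i],\quad C=\mathbb E[g\mid Y],\quad a^\circ=\mathbb E\langle X_i,G-C\rangle,\quad v^\circ=\mathbb E\|G-C\|^2.$$

Since $a^\circ=\mathbb E\langle X_i,g\rangle$, we have $\operatorname{avg}a^\circ=\mathbb E\langle S,g\rangle/n$.

Conditionally on the dealer's output, take the Efron–Stein decomposition $g=\sum_{J\subseteq[n]}g_J$. Its terms are orthogonal, and $g_J$ depends only on the updates in $J$ and has mean zero in each. Then $G-C$ is the sum of the $g_J$ with $i\in J$ and $J\cap T=\emptyset$. Given $i\in J$, the coalition avoids $J$ with probability at most $2^{1-|J|}$. Consequently,

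$$\operatorname{avg}v^\circ\le\frac1n\sum_J|J|\,2^{1-|J|}\,\mathbb E\|g_J\|^2\le\frac{\mathbb E\|g\|^2}{n}.$$

By Eq. (6),

$$\operatorname{avg}(a^\circ-v^\circ/2)\ge\rho d/2,\qquad\operatorname{avg}v^\circ\le4d.\tag{7}$$

### A.3 Accounting for the Boxes

The estimate $G$ depends on the table. We construct a record $W$ such that $W$ and $M_i$ nearly determine $G$.

Initially the record contains $K_0$, the keys of $T$, and the messages $M_j$ for $j\notin T\cup\{i\}$. It does not contain $M_i$. It grows in stages, each with two steps.

1. While some label not yet opened in the record has conditional probability at least $2^{-\lambda/2}$ of being in the table, given the record, call Open on the first such label. Append the call and its answer.

2. Consider the following *simulation*. Draw the coalition's updates uniformly, compute its messages, and run the decoder using also $M_i$. Answer calls from the record, with $\bot$ for all other labels. Call a label *popular* if the simulation calls it with probability at least $1/(2n^2Q)$. There are at most $2n^2Q^2$ popular labels. Try all those not yet opened in the record. If any is in the table, append only the first such label and its content, and begin a new stage. Otherwise append $\emptyset$ and stop.

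The conditional probabilities refer to the experiment with uniform updates and are defined inductively along this process. There are at most $Q+1$ stages. Let $W$ be the final record.

*The record gives an estimate.* Let $F(W,M_i)$ be the mean output of the final simulation. For the same coalition updates, the simulated and real decoders agree unless the simulation calls an unopened label of the table. No such label is popular, so this has probability at most $1/(2n^2)$. Both outputs lie in $[-n,n]^d$, and thus $\|F-G\|_\infty\le1/n$.

Define $a$ and $v$ as in Lemma 2, with $X=X_i$. Then $a\ge a^\circ-d/n$ and

$$v\le\big(\sqrt{v^\circ}+\sqrt d/n\big)^2\le v^\circ+(v^\circ+2d)/n.$$

Eq. (7) yields

$$\operatorname{avg}(a-v/2)\ge\rho d/2-4d/n,\qquad\operatorname{avg}v\le7d.\tag{8}$$

*The record and the message reveal little.* Each call in step 1 opens a new box with conditional probability at least $2^{-\lambda/2}$. There are at most $Q$ boxes, so the expected number of these calls is at most $Q2^{\lambda/2}$. Step 2 makes at most $(Q+1)2n^2Q^2$ calls in total.

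One adversary can therefore construct the records of all $n/2$ honest clients with at most $2^{\ell+\lambda/2-2}+2^{3\ell-2}\le2^\lambda$ expected calls. The honest updates are independent, so Assumption 2 gives

$$\operatorname{avg}I(X_i;W,M_i)\le2\Lambda d/n.\tag{9}$$

*Labels found through the message use up its length.* Let $W_j$ be the record just before step 2 of stage $j$. Let $\xi_j$ be the label appended in that step, with $\xi_j=\emptyset$ if the process stops there or has already stopped. Let $m$ be the expected number of labels appended in step 2. The expected number of stages is then $m+1$.

By step 1, each particular label equals $\xi_j$ with conditional probability below $2^{-\lambda/2}$, given $W_j$. Given also $M_i$, there are at most $2n^2Q^2+1\le2^{2\ell}$ possibilities for $\xi_j$. Hence

$$\sum_jH(\xi_j\mid W_j)\ge m\lambda/2,\qquad\sum_jH(\xi_j\mid W_j,M_i)\le2\ell(m+1).$$

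The chain rule and $2\ell\le\lambda/4$ give

$$I(M_i;W)\ge\sum_jI(M_i;\xi_j\mid W_j)\ge(m-1)\lambda/4.$$

Given $Y$, the table and the initial record are known, step 1 is deterministic, and each $\xi_j$ has at most $Q+1\le2^\ell$ possibilities. Since $X_i$ is independent of $Y$,

$$I(X_i;Y,W)\le H(W\mid Y)\le\ell(m+1)\le\frac{4\ell}{\lambda}I(M_i;W)+2\ell.\tag{10}$$

### A.4 Combining the Bounds

Apply Lemma 2 with $B=(W,M_i)$, $Z=(Y,W)$ and $\tau=\lfloor\mu/16\rfloor$. For every pair $(T,i)$,

$$bd\ge H(M_i)=H(B\mid W)+I(M_i;W).$$

Averaging and using Eqs. (8)–(10), we obtain

$$\begin{aligned}
bd\ \ge\ &(\log e)\Big[\Big(\frac{\rho d}2-\frac{4d}n\Big)h_\tau-21d\Big]-\frac{8\tau\Lambda d}{n}-8\tau\ell\\
&+\Big(1-\frac{16\tau\ell}{\lambda}\Big)\operatorname{avg}I(M_i;W).
\end{aligned}$$

By the choice of $\tau$, the last term is nonnegative, $8\tau\Lambda d/n\le d/2$, and $8\tau\ell\le\lambda/2\le d/2$. Also $h_\tau\le\tau\le n/16$, because $\Lambda\ge1$. Finally, $h_\tau\ge\ln(\tau+1)\ge\ln(\mu/16)$. Dividing by $d$ gives

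$$b\ge\frac\rho2\log\mu-O(1),$$

which proves Theorem 2. ∎
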